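# Location of Edges in Images Simplified Using Anisotropic Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation denoising with the Euclidean norm creates no edges that are absent from the data. With the $\ell_1$ norm it can create them. We determine where new edges can occur, for every norm and every dimension $n\ge2$. We work in the continuous setting, with bounded images of bounded variation, and ignore sets of zero surface measure. On any domain, an edge can be created or amplified only if the norm is not differentiable at its normal. Every such normal is the normal of a new edge for some image. On the whole space, an edge can spread only along the affine subspace parallel to the corresponding face of the dual unit ball. The $L^q$ norm of the contrast, $2\le q\le\infty$, does not increase on any Borel family of these subspaces. With noise bounded by $\delta$, the same estimates hold for the part of the contrast exceeding $2\delta$.

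## 1 Introduction

A segmentation obtained by denoising an image and then tracing its edges is reliable only if the denoising does not invent edges. In a continuous setting, the *edges* of an image are the surfaces across which it jumps, and the *contrast* of an edge is the size of the jump. We call an edge of the output *false* if the data has no edge there.

Rudin, Osher and Fatemi [14] introduced total variation minimization for noise removal. Coleman, Li and Mariano [7] applied it to segmentation under the name Image Simplification. They measured the gradient in the $\ell_1$ norm, possibly with diagonal differences added, and analyzed piecewise constant signals and nested squares on a grid. They also reported that the edges of many other shapes survive in practice. Exact solutions for further special images appear in [15, 9].

A second approach is to prove that false edges never occur. Caselles, Chambolle and Novaga [3] did this for the Euclidean norm, using the regularity of level surfaces. The method extends to smooth elliptic norms [3, 10]. Valkonen [16] replaced regularity by a comparison of two opposite deformations of the domain. Chambolle and Łasica [5] used such deformations to treat regularizers that are differentiable along them. These arguments do not cover norms with corners, and every norm defined by a finite difference stencil has corners.

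For such norms the conclusion itself fails. Łasica, Moll and Mucha [13] gave examples of false edges for the $\ell_1$ norm. They also proved that if planar data is piecewise constant on a rectangular grid, then so is the solution. This was extended to higher dimensions in [11]. To our knowledge, there has been no description of false edges for general data, even for the $\ell_1$ norm.

We give one for all norms. Each edge point determines an affine subspace, which we call its flat. The flat is a single point exactly when the norm is differentiable at the normal. On the whole space, total variation minimization can spread an edge along its flat and nowhere else. In particular, it creates no new orientations. For any norm, almost every rotation of a given image is simplified without false edges.

Section 2 states the results. Section 3 describes the inequality behind them and the method of proof. Section 4 applies the results to the stencils of [7] and to the total variation flow. The proofs are in the appendix.

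## 2 Total Variation with an Arbitrary Norm

Let $\Omega\subset R^n$ be open, $n\ge2$, and let $\varphi$ be any norm on $R^n$. Define

$$\mathrm{TV}(v)=\int_\Omega\varphi(Dv).$$

Throughout, the clean image $f$ belongs to $BV(\Omega)\cap L^\infty(\Omega)$, and the noise $\eta\in L^2(\Omega)$ satisfies $|\eta|\le\delta$. For $\lambda>0$, the *simplified image* $u$ is the unique solution of

$$\min_{v\in L^2(\Omega)}\ \lambda\,\mathrm{TV}(v)+\tfrac12\|v-f-\eta\|_2^2. \tag{1}$$

Truncation shows that $u$ is bounded. The formulation in [7] minimizes $\mathrm{TV}(v)$ subject to $\|v-f-\eta\|_2\le\sigma$. When $\sigma>\|\eta\|_2$ a Lagrange multiplier exists, so its solutions either have zero total variation or solve (1) for some $\lambda$.

Let $S$ be $(n-1)$-dimensional Hausdorff measure. On surfaces, "almost every" and $L^q$ refer to $S$. Let $J_v$ be the jump set of an image $v$, and let $\nu_v$ be its unit normal, pointing toward the larger value. The traces on the two sides are $v^+>v^-$, and the contrast is $c_v=v^+-v^-$. On $J_u$ we write $[f]$ for the difference of the traces of $f$, oriented by $\nu_u$. Almost every point with $[f]>0$ lies in $J_f$ and has $\nu_f=\nu_u$ and $c_f=[f]$. Finally, $r_+=\max(r,0)$ and $r_-=\max(-r,0)$.

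The dual unit ball and its faces are

$$W=\{z \mid z\cdot p\le\varphi(p)\text{ for all }p\},\qquad F(\nu)=\{z\in W\mid z\cdot\nu=\varphi(\nu)\}.$$

Let $L(\nu)$ be the linear span of $F(\nu)-F(\nu)$. It is orthogonal to $\nu$, and it equals $\{0\}$ exactly when $\varphi$ is differentiable at $\nu$. In that case we call $\nu$ *regular*, and otherwise *singular*.

The *flat* of a point $x\in J_v$ is the affine subspace $x+L(\nu)$, labeled by the normal $\nu=\nu_v(x)$. We encode it as the pair $(\nu,\Pi_\nu x)$, where $\Pi_\nu$ is the orthogonal projection onto $L(\nu)^\perp$. This is a Borel function of $(\nu,x)$ because $F$ is upper semicontinuous. For a Borel set $A$ of such pairs, let $J_v(A)$ be the set of points of $J_v$ whose flat belongs to $A$.

As an example, take the $\ell_1$ norm in the plane. Then $W$ is a square, and the singular normals are the four coordinate directions. The flat of a point on an oblique edge is that point. The flat of a point on a horizontal edge is the horizontal line through it, together with a record of which side is brighter.

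We begin with the noise free case.

**Theorem 1 (Regular Normals)** *Suppose $\eta=0$. Then $c_u\le[f]$ at almost every point of $J_u$ where $\nu_u$ is regular. In particular, almost every point of $J_u\setminus J_f$ has a singular normal.*

No singular normal can be added to this statement.

**Theorem 2 (Singular Normals)** *Suppose $\Omega=R^n$, $\eta=0$, and $\nu$ is singular. For every $\lambda>0$ there is a compactly supported, three-valued $f\in BV(R^n)$ which vanishes on the unit ball, and for which $J_u$ contains almost all of the disk $\{x\cdot\nu=0,\ |x|<1\}$.*

The false edge in Theorem 2 fills a gap in a true edge. Our main result shows that every false edge extends a true edge in this manner.

**Theorem 3 (Edges Stay on Their Flats)** *Suppose $\Omega=R^n$ and $\eta=0$. For every Borel set $A$ of flats and every $2\le q\le\infty$,*

$$\|c_u\|_{L^q(J_u(A))}\le\|c_f\|_{L^q(J_f(A))}.$$

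*In particular, if $J_f(A)$ has measure zero then so does $J_u(A)$.*

The estimates are stable under bounded noise, which need not have bounded variation.

**Theorem 4 (Noisy Images)** *Suppose $\eta\in L^2(\Omega)$ and $|\eta|\le\delta$. Then $c_u\le[f]+2\delta$ at almost every point of $J_u$ where $\nu_u$ is regular. If $\Omega=R^n$, then for every Borel set $A$ of flats and every $2\le q\le\infty$,*

$$\|(c_u-2\delta)_+\|_{L^q(J_u(A))}\le\|c_f\|_{L^q(J_f(A))}.$$

Combining the two parts gives a condition on the data alone that rules out false edges.

**Corollary 1** *Let $\Omega=R^n$, and suppose that $\nu_f$ is regular at almost every point of $J_f$. Then, for every $\lambda$, we have $c_u\le[f]+2\delta$ almost everywhere on $J_u$. If also $\eta=0$, then $S(J_u\setminus J_f)=0$. For any $f$ and $\varphi$, the hypothesis holds for almost every rotation of $f$.*

## 3 Moving the edges of one orientation

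Theorems 1, 3 and 4 follow from one local inequality. Define the width of the face $F(\nu)$ in the direction $p$ by

$$\omega_\nu(p)=\max_{z\in F(\nu)}z\cdot p-\min_{z\in F(\nu)}z\cdot p .$$

This is a seminorm that vanishes exactly on $L(\nu)^\perp$.

**Theorem 5 (Edge Inequality)** *Let $u$ solve (1) on any open set $\Omega$. Let $\psi\in C_c^\infty(\Omega)$ be nonnegative, let $\Psi$ be a bounded nonnegative Borel function on the unit sphere, and let $\tau\ge0$. Then*

$$\int_{J_u}(c_u-\tau)_+\,\Psi(\nu_u)\Big\{\psi\,\big(c_u-[f]-2\delta\big)-\lambda\,\omega_{\nu_u}(\nabla\psi)\Big\}\,dS\le0. \tag{2}$$

The important feature of (2) is that $\Psi$ is arbitrary, so each orientation satisfies its own inequality.

To prove it, we must displace the edges of a chosen orientation forward and backward, at no total cost to first order, while leaving the other edges in place. When $\varphi$ has corners, deformations of the domain generally do have such a cost. Translations do not, but they move all edges at once. We therefore use unions and intersections of translates of level sets. These displace an edge with normal $\nu$ by $\epsilon h(\nu)$, where $h$ can be any combination of linear functions by maxima and minima.

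We do not compute the cost of such a displacement, which could depend on singularities of the level surfaces. We average it over all scales $\epsilon$. The averaged cost is homogeneous in $h$ as well as submodular. By a principle of Choquet [6, 12], it is then convex on outward displacements, and likewise on inward ones. Its behavior under translations forces it to be linear on suitable cones of outward and inward displacements. A final use of submodularity shows that the outward and inward costs sum to at most zero.

The comparison of two opposite displacements is taken from [16, 5]. The construction of the displacements, the averaging over scales and the resulting linearity appear to be new.

## 4 Edges of a processed image

A stencil with spanning directions $v_j$ and weights $w_j>0$ corresponds to the norm $\varphi(p)=\sum_j w_j|v_j\cdot p|$. For this norm, $L(\nu)$ is spanned by the $v_j$ orthogonal to $\nu$. Thus on $R^n$ an edge can spread only along the stencil directions tangent to it. In this section $\Omega=R^n$ and $\eta=0$.

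**Orthogonal differences** For the $\ell_1$ norm in the plane, almost every false edge point lies on a horizontal or vertical line that contains a true edge of positive length with the same bright side. Its contrast is at most the largest such true contrast on that line. This extends the location of edges found in [13] from rectangular data to all bounded images of bounded variation.

**Diagonal differences** With diagonal differences in the plane, the same statement holds with the diagonal lines included. In three dimensions, consider any stencil and an image whose edges lie on finitely many ellipsoids and circular cylinders, as in a simple model of a nodule and its blood vessels. If no cylinder axis is a stencil direction, then Corollary 1 applies. No false edges occur, whatever the value of $\lambda$.

**Repeated simplification** The gradient flow of $\mathrm{TV}$ in $L^2$ is the limit of many small simplification steps. The passage to this limit used in [3] also applies to Theorem 3.

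**Corollary 2** *Let $U(t)$ be the gradient flow of $\mathrm{TV}$ with $U(0)\in L^1(R^n)\cap L^\infty(R^n)$. For every Borel set $A$ of flats and every $2\le q\le\infty$, the quantity $\|c_{U(t)}\|_{L^q(J_{U(t)}(A))}$ is nonincreasing for $t>0$.*

## 5 Concluding Remarks

The edges that total variation minimization can create are governed by the faces of the dual unit ball. At a regular normal, every norm behaves like the Euclidean norm. At a singular normal, edges can be extended, but on the whole space they stay on their flats and their largest contrast does not grow.

The results concern the continuous problem. They do not assert exact recovery on a pixel grid, and they allow true edges to fade or disappear. The estimate on flats is proved for $R^n$ and $q\ge2$. Some restriction on the domain is necessary, since on other domains even continuous data can produce edges [13].

## 6 Appendix: proofs

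We use the following standard facts about functions of bounded variation; see [1].

- The coarea formula and the relative isoperimetric inequality hold.
- At $S$-almost every point, a $BV$ function is approximately continuous or has a jump. It has one-sided traces almost everywhere on any oriented rectifiable surface.
- At $S$-almost every point outside its reduced boundary, a set of finite perimeter has density $0$ or $1$. At points of the reduced boundary it blows up to a half space.
- Surface measure on a rectifiable set of locally finite measure blows up almost everywhere to surface measure on the tangent plane.

A *test function* is a nonnegative $\psi\in C_c^\infty(\Omega)$. Put $\mathrm{TV}_\psi(v)=\int\psi\,\varphi(Dv)$, and write $\vee$ and $\wedge$ for maximum and minimum. We also use the standard submodular inequality

$$\mathrm{TV}_\psi(v\vee v')+\mathrm{TV}_\psi(v\wedge v')\le\mathrm{TV}_\psi(v)+\mathrm{TV}_\psi(v'). \tag{3}$$

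The first lemma is the usual optimality condition for (1).

**Lemma 1 (Optimality Conditions)** *There is a measurable field $z:\Omega\to W$ with $\lambda\operatorname{div}z=u-f-\eta$ such that*

$$\mathrm{TV}_\psi(v)\ge-\int v\operatorname{div}(\psi z) \tag{4}$$

*for all test functions $\psi$ and all bounded $v\in BV_{loc}(\Omega)$. For almost every $t$, the set $\{u>t\}$ has finite perimeter, and its indicator gives equality in (4) for all $\psi$.*

**Proof:** On $L^2$, the functional $\mathrm{TV}$ is the support function of $\{-\operatorname{div}\zeta\mid\zeta\in C_c^\infty(\Omega;W)\}$. The function $g=(f+\eta-u)/\lambda$ is a subgradient of $\mathrm{TV}$ at $u$. Hence $\int gu=\mathrm{TV}(u)$, and $g$ is an $L^2$ limit of functions $-\operatorname{div}z_k$ from this set. Let $z$ be the weak-$*$ limit of a subsequence of $z_k$. Inequality (4) holds for each $z_k$ and passes to the limit.

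The nonnegative measures $\varphi(Du)-z_k\cdot Du$ have total mass tending to zero, so equality holds in (4) for $v=u$. Each side of this equality is the integral over $t$ of the same side for $v=1_{\{u>t\}}$. On the left this is the coarea formula, and on the right it follows from Fubini's theorem and $\int\operatorname{div}(\psi z)=0$. Thus equality holds for almost every $t$, first for a countable family of test functions and then for all of them by $C^1$ approximation. ■

We call such levels $t$ *calibrated*. The next lemma is a version of Choquet's principle [6, 12]. We include a proof under the hypotheses that we need.

**Lemma 2 (Subadditivity)** *Let $p:L^2\to(-\infty,\infty]$ be lower semicontinuous, with $p(0)=0$ and $p(w)\ge-C\|w\|$. Suppose that $p(\alpha w)=\alpha p(w)$ for $\alpha>0$, and that $p(w\vee w')+p(w\wedge w')\le p(w)+p(w')$. Then $p(w+w')\le p(w)+p(w')$ whenever $w,w'\ge0$.*

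**Proof:** Put $s=w+w'$ and $M=p(w)+p(w')$. We may assume that $s\ne0$ and $M<\infty$. A *decomposition* is a finite family of weights $\alpha_i>0$ and unit vectors $v_i\ge0$ with

$$\sum\alpha_iv_i=s,\qquad\sum\alpha_ip(v_i)\le M .$$

Normalizing $w$ and $w'$ gives one. The total weight $T=\sum\alpha_i$ is always at least $\|s\|$.

For each ordered pair $(i,j)$, form the functions $\frac{\alpha_i\alpha_j}{2T}(v_i\vee v_j)$ and $\frac{\alpha_i\alpha_j}{2T}(v_i\wedge v_j)$. Discarding zeros and normalizing gives a new decomposition, by submodularity. Let $T'$ be its total weight.

Put $X=\|v_i\vee v_j\|$, $Y=\|v_i\wedge v_j\|$ and $d_{ij}=\|v_i-v_j\|$. Then $X^2+Y^2=2$ and $X^2-Y^2=\int|v_i^2-v_j^2|\ge d_{ij}^2$. Hence $X-Y\ge d_{ij}^2/2$, and

$$X+Y=\sqrt{4-(X-Y)^2}\le2-d_{ij}^4/16 .$$

Since $\sum\alpha_i\alpha_jd_{ij}^2=2(T^2-\|s\|^2)$, the Cauchy–Schwarz inequality gives

$$T'\le T-\frac{(T^2-\|s\|^2)^2}{8T^3}.$$

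Iteration therefore produces decompositions with $T\to\|s\|$. For $v=s/\|s\|$ they satisfy $\sum\alpha_i\|v_i-v\|^2=2(T-\|s\|)\to0$. So the weight outside any neighborhood of $v$ tends to zero. Lower semicontinuity at $v$ and the bound $p(v_i)\ge-C$ give $M\ge\|s\|p(v)=p(s)$. ■

Now fix a test function $\psi$ and calibrated levels $t_0<t_1$. Let $\chi_i=1_{\{u>t_i\}}$, so that $\chi_1\le\chi_0$. Let $\Sigma_i$ be the reduced boundary of $\{u>t_i\}$, and set

$$\Sigma=\Sigma_0\cup\Sigma_1,\qquad\Gamma=\Sigma_0\cap\Sigma_1.$$

The two inner normals agree on $\Gamma$ because the sets are nested. They define a normal $\nu$ on $\Sigma$. Traces marked $+$ are taken on the side toward which $\nu$ points.

An *expression* $\pi$ is a finite combination of symbols $(e,i)\in R^n\times\{0,1\}$ by $\vee$ and $\wedge$. Substituting $\chi_i(x+\epsilon e)$ for each symbol gives an indicator function $\chi_\pi^\epsilon(x)$, defined near the support of $\psi$ for small $\epsilon$.

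The *type* of $(e,i)$ is $i$. The type of $\pi\vee\pi'$ is the smaller of the two types, and that of $\pi\wedge\pi'$ is the larger. If $\pi$ has type $i$, then $\chi^0_\pi=\chi_i$, and we set

$$Q_\epsilon(\pi)=\frac{\mathrm{TV}_\psi(\chi_\pi^\epsilon)-\mathrm{TV}_\psi(\chi_i)}{\epsilon}.$$

The *displacement* $h_\pi(x)$, for $x\in\Sigma$, is obtained by substituting for $(e,j)$ the value

$$\begin{cases}e\cdot\nu(x)&\text{if }x\in\Sigma_j\\ +\infty&\text{if }x\notin\Sigma_j\text{ and }j=0\\ -\infty&\text{if }x\notin\Sigma_j\text{ and }j=1.\end{cases}$$

By induction, $h_\pi$ is bounded on $\Sigma_i$ when $\pi$ has type $i$. On the rest of $\Sigma$ it equals $+\infty$ for type $0$ and $-\infty$ for type $1$.

Finally, define bounded functions on $\Sigma$ by

$$a=\frac{\psi}{\lambda}(f^--u^--\delta)-\max_{\xi\in F(\nu)}\xi\cdot\nabla\psi,\qquad b=\frac{\psi}{\lambda}(u^+-f^+-\delta)+\min_{\xi\in F(\nu)}\xi\cdot\nabla\psi .$$

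**Lemma 3 (Lower Bound)** *If $\pi$ has type $i$, then $Q_\epsilon(\pi)$ is bounded as $\epsilon\to0$, and*

$$\liminf_{\epsilon\to0}Q_\epsilon(\pi)\ge\int_{\Sigma_i}\big(a\,(h_\pi)_++b\,(h_\pi)_-\big)\,dS .$$

**Proof:** Put $\Delta=\chi_\pi^\epsilon-\chi_i$ and

$$G=-\operatorname{div}(\psi z)=\frac\psi\lambda(f+\eta-u)-z\cdot\nabla\psi .$$

The function $G$ is bounded and compactly supported. Lemma 1 gives $Q_\epsilon(\pi)\ge\epsilon^{-1}\int G\Delta$. Summing over the symbols of $\pi$, we have

$$|\Delta(x)|\le\sum|\chi_j(x+\epsilon e)-\chi_j(x)|. \tag{5}$$

The right side is $O(\epsilon)$ in $L^1_{loc}$, so $Q_\epsilon(\pi)$ is bounded below. By (3),

$$Q_\epsilon(\pi\vee\pi')+Q_\epsilon(\pi\wedge\pi')\le Q_\epsilon(\pi)+Q_\epsilon(\pi') \tag{6}$$

for expressions of any types. For a single symbol, $Q_\epsilon$ is bounded because $\psi$ is Lipschitz. The upper bound for all expressions follows from (6) and the lower bound, by induction.

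We next write $\int G\Delta$ as an integral over $\Sigma$. Let $\rho$ be the largest $|e|$ occurring in $\pi$, and let $B$ be the ball of radius $r=\rho+1$ about the origin. For a small $\vartheta>0$ define

$$m_\epsilon(x)=\epsilon^{1-n}S\big(\Sigma\cap(x+\epsilon B)\big),\qquad\theta_\epsilon=\frac{m_\epsilon}{m_\epsilon\vee\vartheta}.$$

Cover the support of $\psi$ by grid cubes of diameter $\epsilon$. Suppose a cube contains a point $x$ with $m_\epsilon(x)<\vartheta$. The ball $x+\epsilon B$ contains the cube and its translates by $\epsilon e$. By (5) and the relative isoperimetric inequality in this ball, the integral of $|\Delta|$ over the cube is at most

$$C\,S\big(\Sigma\cap(x+\epsilon B)\big)^{n/(n-1)}\le C\vartheta^{1/(n-1)}\epsilon\,S\big(\Sigma\cap(x+\epsilon B)\big).$$

The balls for different cubes have bounded overlap. Hence

$$\epsilon^{-1}\int|G\Delta|(1-\theta_\epsilon)\le C\vartheta^{1/(n-1)}, \tag{7}$$

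with $C$ independent of $\epsilon$ and $\vartheta$. Fubini's theorem gives

$$\epsilon^{-1}\int G\Delta\,\theta_\epsilon=\int_\Sigma\int_B\frac{(G\Delta)(x+\epsilon y)}{m_\epsilon(x+\epsilon y)\vee\vartheta}\,dy\,dS(x). \tag{8}$$

The integrand is bounded, and only $x$ in a fixed compact subset of $\Omega$ contribute. We identify the limits of its factors, in measure with respect to $dy\,dS(x)$.

First, $m_\epsilon(x+\epsilon y)$ tends to $m(y\cdot\nu)$, where $m(s)$ is the area of the section of $B$ at height $s$. Second, $(f-u)(x+\epsilon y)$ tends to the trace of $f-u$ on the side containing $y$.

Third, $\chi_1$ has density $0$ almost everywhere on $\Sigma_0\setminus\Sigma_1$, and $\chi_0$ has density $1$ almost everywhere on $\Sigma_1\setminus\Sigma_0$. So $\Delta(x+\epsilon y)$ tends to zero for $x\notin\Sigma_i$, while for $x\in\Sigma_i$ it tends to

$$\Delta_0(x,y)=1_{\{y\cdot\nu>-h_\pi(x)\}}-1_{\{y\cdot\nu>0\}} .$$

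Fourth, the distance from $z(x+\epsilon y)$ to $F(\nu(x))$ tends to zero (compare [4]). To see this, let $z_\epsilon(x)=\int\kappa(y)z(x+\epsilon y)\,dy$, with a mollifier $\kappa$ that is positive on $B$. For every test function $\zeta$, Lemma 1 gives

$$\int_{\Sigma_j}\zeta\,z_\epsilon\cdot\nu\,dS=-\int\chi_j\operatorname{div}(\zeta z_\epsilon)\ \longrightarrow\ -\int\chi_j\operatorname{div}(\zeta z)=\int_{\Sigma_j}\zeta\,\varphi(\nu)\,dS .$$

Thus the nonnegative function $\varphi(\nu(x))-z(x+\epsilon y)\cdot\nu(x)$ tends to zero in measure. The claim follows because $W$ is compact.

Any sequence $\epsilon\to0$ has a subsequence along which all four limits hold almost everywhere. The function $\Delta_0$ is positive only on the $-$ side and negative only on the $+$ side. So the lower limit of $(G\Delta)(x+\epsilon y)$ is at least $a(\Delta_0)_++b(\Delta_0)_-$.

On the support of $\Delta_0$ we have $|y\cdot\nu|\le\rho$. For $\vartheta<m(\rho)$, integration over sections of $B$ therefore gives

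$$\int_B\frac{(\Delta_0)_\pm}{m(y\cdot\nu)\vee\vartheta}\,dy=(h_\pi)_\pm .$$

Apply Fatou's lemma to (8), use (7), and let $\vartheta\to0$. ■

We now average over scales. Let $\mathrm{LIM}$ be a linear functional on bounded functions of small $\epsilon>0$ that lies between $\liminf_{\epsilon\to0}$ and $\limsup_{\epsilon\to0}$ and is invariant under $\epsilon\mapsto\alpha\epsilon$ for all $\alpha>0$. It exists by the Markov–Kakutani theorem: the functionals with the first property form a nonempty weak-$*$ compact convex set, and the dilations act on it and commute.

Let $X_i=L^2(\Sigma_i\cap\operatorname{supp}\psi)$. For $w\in X_i$ define

$$p_i(w)=\lim_{\gamma\to0}\ \inf\big\{\mathrm{LIM}\,Q_\epsilon(\pi)\ \big|\ \pi\text{ has type }i,\ \|h_\pi-w\|_{X_i}<\gamma\big\},$$

where the infimum of the empty set is $+\infty$.

**Lemma 4 (Cost of a Displacement)** *Each $p_i$ satisfies the hypotheses of Lemma 2 and is finite at every displacement of type $i$. Moreover:*

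*(a) $p_i(w)\ge\int_{\Sigma_i}(aw_++bw_-)\,dS$.*

*(b) $p_i(w+e\cdot\nu)=p_i(w)+l_i(e)$, where $l_i$ is linear.*

*(c) Let $w_0\in X_0$ and $w_1\in X_1$. Define $w_0'=w_0\vee w_1$ and $w_1'=w_0\wedge w_1$ on $\Gamma$, and $w_i'=w_i$ elsewhere. Then $p_0(w_0')+p_1(w_1')\le p_0(w_0)+p_1(w_1)$.*

**Proof:** Lower semicontinuity follows from the definition. Lemma 3 gives finiteness at displacements, and it gives (a) because the right side of (a) is continuous on $X_i$. Part (a) and the symbol $(0,i)$ give $p_i(0)=0$. Maximum and minimum are continuous in $L^2$. Hence (6) gives submodularity when the types agree, and gives (c) when they differ.

Multiplying every vector in $\pi$ by $\alpha>0$ multiplies $h_\pi$ by $\alpha$ and replaces $Q_\epsilon(\pi)$ by $\alpha Q_{\alpha\epsilon}(\pi)$. Homogeneity follows from the invariance of $\mathrm{LIM}$.

Adding $e$ to every vector in $\pi$ adds $e\cdot\nu$ to $h_\pi$. It adds to $Q_\epsilon(\pi)$ the quantity

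$$\int\frac{\psi(x-\epsilon e)-\psi(x)}{\epsilon}\,\varphi(D\chi_\pi^\epsilon).$$

The boundedness in Lemma 3 holds for every test function, so the measures $\varphi(D\chi^\epsilon_\pi)$ converge weakly to $\varphi(D\chi_i)$. The displayed quantity therefore tends to $l_i(e)=-\int(e\cdot\nabla\psi)\,\varphi(D\chi_i)$. This proves (b). ■

The closure of a vector space of functions under $\vee$ and $\wedge$ is again a vector space, since addition distributes over these operations and negation exchanges them. Let $\mathcal H$ be this closure for the linear functions on the unit sphere. It contains every $(e\cdot\nu)_+$, so it can match prescribed values at any two points. By the lattice form of the Stone–Weierstrass theorem, it is dense in the continuous functions on the sphere.

We regard elements of $\mathcal H$ as functions on $\Sigma$ through $\nu(x)$. Define the convex cone

$$\mathcal K=\{k+k'1_\Gamma\mid k,k'\in\mathcal H\text{ are strictly positive on the sphere}\}.$$

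**Lemma 5 (Linearity)** *Let $p$ be either $p_0$ or the function $w\mapsto p_1(-w)$. Then $p$ is finite on $\mathcal K$. If $K\in\mathcal K$ and $H=h1_\Gamma$ with $h\in\mathcal H$ nonnegative, then*

$$p(H)\le p(K+H)-p(K). \tag{9}$$

**Proof:** Let $K=k+k'1_\Gamma$. Write $k$ with symbols of type $0$, write $k+k'$ with symbols of type $1$, and join the two expressions by $\vee$. The result has type $0$ and displacement $K$. Similarly, joining $-k$, written in type $1$, and $-k-k'$, written in type $0$, by $\wedge$ gives type $1$ and displacement $-K$. So $p(K)$ is finite.

By Lemma 2, $p$ is convex on nonnegative functions. For $|w|\le K$ we therefore have

$$\beta(w):=p(K+w)+p(K-w)-2p(K)\ge0 .$$

Submodularity gives $\beta(w\vee w')+\beta(w\wedge w')\le\beta(w)+\beta(w')$. Hence the zeros of $\beta$ are closed under $\vee$ and $\wedge$. By homogeneity and Lemma 4(b), they include $\alpha K+e\cdot\nu$ for all sufficiently small $\alpha$ and $e$.

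Let $\mathcal V$ be the closure of the vector space $\{\alpha K+e\cdot\nu\}$ under $\vee$ and $\wedge$. We have shown that every $w\in\mathcal V$ satisfies $\beta(\gamma w)=0$ for small $\gamma>0$. By convexity, $p$ is affine near $K$ on the line through $K$ in the direction $w$.

The vector space $\mathcal V$ contains $\mathcal H$, so it contains $K-k=k'1_\Gamma$. For nonnegative $k''\in\mathcal H$ it contains $k''1_\Gamma$, which equals $k''\wedge(Mk'1_\Gamma)$ for large $M$. Thus $\mathcal K\subset\mathcal V$.

Since $K\in\mathcal K$ was arbitrary, $p$ is locally affine on every segment in $\mathcal K$, and hence affine on it. Being homogeneous, $p$ is additive on $\mathcal K$. For $\gamma>0$ this gives

$$p(H+\gamma K)+p(K)=p(K+H)+\gamma p(K).$$

Let $\gamma\to0$ and use lower semicontinuity. ■

**Proof of Theorem 5 (Edge Inequality):** Let $h\in\mathcal H$ be nonnegative, with support in an open hemisphere. Choose a linear function $\ell$ that exceeds both $2h$ and $\|\nu\|_1$ on that support. Put $k=\ell\vee\|\nu\|_1$. Then $k\in\mathcal H$, we have $k>2h$ and $k\ge\ell$ everywhere, and $k=\ell$ on the support of $h$. Considering the cases $h>0$ and $h=0$ separately gives

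$$(k-h-2\ell)\vee(-k)=k-2\ell,\qquad(k-h-2\ell)\wedge(-k)=-k-h. \tag{10}$$

Set $H=h1_\Gamma$ and $K=\frac k2+\frac k21_\Gamma$. Both $K$ and $K-H$ lie in $\mathcal K$. Apply Lemma 4(c) to $w_0=K-H-2\ell$ and $w_1=-K$. By (10), $w_0'=K-2\ell$ and $w_1'=-K-H$. The terms involving $\ell$ cancel by Lemma 4(b), leaving

$$\big(p_0(K)-p_0(K-H)\big)+\big(p_1(-K-H)-p_1(-K)\big)\le0 .$$

By (9), the two differences are at least $p_0(H)$ and $p_1(-H)$. Lemma 4(a) now gives

$$\int_\Gamma h(\nu)(a+b)\,dS\le0. \tag{11}$$

Let $\Psi\ge0$ be continuous, with support in an open hemisphere. If $h'\in\mathcal H$ is within $\gamma$ of $\Psi$, then $(h'-\gamma\|\nu\|_1)_+$ lies between $0$ and $\Psi$ and is within $C\gamma$ of $\Psi$. So (11) holds with $\Psi$ in place of $h$. By a partition of unity it holds for all continuous $\Psi\ge0$. The image under $\nu$ of the measure $(a+b)\,dS$ on $\Gamma$ is therefore nonpositive, and (11) holds for all bounded Borel $\Psi\ge0$.

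A point of approximate continuity of $u$ cannot lie in $\Gamma$. Up to null sets, $\Gamma$ thus contains the points of $J_u$ with $u^-<t_0<t_1<u^+$, and is contained in those with $u^-\le t_0<t_1\le u^+$. On $\Gamma$ we have $\nu=\nu_u$ and

$$\lambda(a+b)=\psi\,(c_u-[f]-2\delta)-\lambda\,\omega_\nu(\nabla\psi).$$

For $\tau>0$, take $t_1=t_0+\tau$. Both levels are calibrated for almost every $t_0$, so we may integrate (11) over $t_0$. A point of $J_u$ is counted for an interval of length $(c_u-\tau)_+$, which gives (2). The case $\tau=0$ follows by dominated convergence, since $\int_{J_u}c_u\,dS<\infty$. ■

**Proof of Theorems 1, 3 and 4:** Theorems 1 and 3 are the case $\delta=0$ of Theorem 4. Put $y=c_u-[f]-2\delta$, a bounded function on $J_u$.

In (2), take $\tau=0$ and let $\Psi$ be the indicator of the regular normals. The term with $\omega$ vanishes. Since $\psi$ is arbitrary, $y\le0$ almost everywhere that $\nu_u$ is regular.

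Now let $\Omega=R^n$ and fix $\tau\ge0$. Disintegrate the finite measure $(c_u-\tau)_+dS$ on $J_u$ with respect to $\nu_u$, obtaining probability measures $\mu_\nu$. Apply (2) with arbitrary $\Psi$ and a countable family of test functions, and then use $C^1$ approximation. For almost every $\nu$ in the sense of this disintegration,

$$\int\psi\,y\,d\mu_\nu\le\lambda\int\omega_\nu(\nabla\psi)\,d\mu_\nu\quad\text{for all test functions }\psi .$$

Fix such a $\nu$. Take $\psi(x)=\zeta(\Pi_\nu x)\,\zeta_0(x/M)$, where $\zeta$ and $\zeta_0$ are test functions and $\zeta_0(0)=1$. The gradient of the first factor lies in $L(\nu)^\perp$, so $\omega_\nu(\nabla\psi)=O(1/M)$. Letting $M\to\infty$ shows that the image of $y\,d\mu_\nu$ under $\Pi_\nu$ is a nonpositive measure. Integrating over $\nu$ gives

$$\int_{J_u(A)}(c_u-\tau)_+\,y\,dS\le0\quad\text{for all Borel }A\text{ and all }\tau\ge0. \tag{12}$$

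Let $w=(c_u-2\delta)_+$. For $q>2$,

$$w^{q-1}=(q-1)(q-2)\int_0^\infty(c_u-2\delta-s)_+\,s^{q-3}\,ds .$$

Using this identity, or $\tau=2\delta$ when $q=2$, we obtain from (12)

$$\int_{J_u(A)}w^q\,dS\le\int_{J_u(A)}w^{q-1}[f]_+\,dS .$$

Both sides are finite. Almost every point of $J_u(A)$ with $[f]>0$ lies in $J_f(A)$ and has $[f]=c_f$. Hölder's inequality completes the proof for finite $q$. Letting $q\to\infty$ gives the remaining case. ■

**Proof of Theorem 2 (Singular Normals):** Choose $z_0$ and $v\ne0$ with $z_0\pm v\in F(\nu)$. The field $Z(x)=z_0+\tanh(x\cdot v)\,v$ takes values in $F(\nu)$. Its divergence is positive everywhere, and is at least some $\gamma>0$ on the unit ball. Let $d$ be the diameter of $W$, let $M>n\lambda+1$, and set

$$f(x)=\begin{cases}M\operatorname{sgn}(x\cdot\nu)&\text{if }1<|x|<2+2d\\0&\text{otherwise.}\end{cases}$$

Choose a calibrated level $t$ with $0<t<\min(1,\lambda\gamma)$. Put $E=\{u>t\}$, and write $P(E)=\mathrm{TV}(1_E)$. For a bounded set $D$ of finite perimeter disjoint from $E$, Lemma 1 with $\psi=1$ near $D$ gives

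$$\lambda\big(P(E\cup D)-P(E)\big)\ge\int_D(f-u)\ge\int_D(f-t). \tag{13}$$

Let $W'=x_0+W$ be contained in $\{f=M\}$. The divergence theorem for the field $x-x_0$ gives $P(W')=n|W'|$ and $P(W'\cap E)\ge n|W'\cap E|$. By submodularity, $P(E\cup W')-P(E)\le n|W'\setminus E|$. Since $M-t>n\lambda$, inequality (13) forces $|W'\setminus E|=0$. The interiors of such translates cover the half shell $\{x\cdot\nu>0,\ 1+d<|x|<2+d\}$, so almost all of it lies in $E$.

Now let $D=\{x\cdot\nu>0,\ |x|<2+d\}\setminus E$, with reduced boundary $\partial D$ and outer normal $n_D$. Let $N$ be the plane $\{x\cdot\nu=0\}$. Since $D$ misses the half shell, the part of $\partial D$ off $N$ belongs to the boundary of $E$ and disappears when $D$ is added. Hence

$$P(E\cup D)-P(E)\le\varphi(\nu)\,S(\partial D\cap N)-\int_{\partial D\setminus N}\varphi(n_D)\,dS\le-\int_D\operatorname{div}Z .$$

By (13), $\int_D(f-t+\lambda\operatorname{div}Z)\le0$. The integrand is positive, so $|D|=0$.

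Thus $u>t$ almost everywhere on the upper half of the unit ball. Since $f$ is odd and $\varphi$ is even, uniqueness shows that $u$ is odd. So $u<-t$ on the lower half, and $u$ jumps by at least $2t$ almost everywhere on the disk. ■

**Proof of Corollary 1:** At regular normals, use the first part of Theorem 4. Let $A$ be the set of flats with singular normal. Then $J_f(A)$ is null, so the second part gives $c_u\le2\delta$ almost everywhere on $J_u(A)$. Also $[f]=0$ almost everywhere there, because $\nu_f=\pm\nu_u$ almost everywhere on $J_f\cap J_u$ and the singular set is symmetric. This proves the estimate, and the inclusion follows when $\delta=0$.

A norm is differentiable almost everywhere, so the singular normals form a null subset of the sphere. The measure $S$ is $\sigma$-finite on $J_f$. Fubini's theorem on the product of $J_f$ and the rotation group gives the last assertion. ■

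**Proof of Corollary 2:** We follow the limiting argument of [3]. The solution map $R_\lambda:f\mapsto u$ is the resolvent of $\partial\mathrm{TV}$. It is well known to be a contraction in $L^1$ and in $L^\infty$, and it preserves $BV\cap L^\infty$.

Fix $0<s<t$. Then $U(s)\in BV\cap L^\infty$. By the homogeneity estimate of [2], $\partial\mathrm{TV}(U(s))$ contains an element $g$ with $\|g\|_\infty\le2\|U(0)\|_\infty/s$. By the estimate of [8], the iterates $v_k=(R_{(t-s)/k})^kU(s)$ satisfy

$$\gamma_k:=\|v_k-U(t)\|_\infty\le2(t-s)k^{-1/2}\|g\|_\infty .$$

Almost every edge point of $U(t)$ with contrast above $2\gamma_k$ is an edge point of $v_k$ with the same normal, and the two contrasts differ by at most $2\gamma_k$. Applying Theorem 3 $k$ times gives

$$\|(c_{U(t)}-2\gamma_k)_+\|_{L^q(J_{U(t)}(A))}\le\|c_{v_k}\|_{L^q(J_{v_k}(A))}\le\|c_{U(s)}\|_{L^q(J_{U(s)}(A))}.$$

Let $k\to\infty$. ■
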